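\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short proof for a class of normalized metrics]{A short proof for a class of normalized metrics on real-valued and structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Metric, triangle inequality, Jaccard distance, Steinhaus transform, quasi-metric}

\begin{abstract}
Yang, Jiang, Mathews, Housworth, Hahn and Radivojac proved that a family of normalized distances $d_N^p$, $1\le p\le\infty$, which extends the Jaccard and Marczewski--Steinhaus distances, consists of metrics. We give a short proof of their theorem for integrable functions of arbitrary sign on any measure space. The normalizing factor is the cost of the round trip $0\to f\to g\to 0$ when only descent is charged. Once it is written this way, a standard one-line estimate and Minkowski's inequality in the plane give the triangle inequality. We also shorten the proof of completeness, and recover the theorems on sets, vectors and ontologies by choosing the measure.
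\end{abstract}

\maketitle

\section{Introduction}

Distances in data mining are often divided by the size of the objects being compared. Such a division can destroy the triangle inequality, on which many search and clustering algorithms depend. Yang et al.~\cite{Yang} found a family of distances for which it does not. Their main theorem \cite[Theorem~3.6]{Yang} states that, for every $p\ge1$,
\[
d_N^p(f,g)=\frac{\Big(\big(\int (f-g)^+\big)^p+\big(\int (g-f)^+\big)^p\Big)^{1/p}}{\int\max(|f|,|g|,|f-g|)}
\]
is a metric on integrable functions, with values in $[0,1]$. Here $t^+=\max(t,0)$. Their proof rests on a pointwise inequality among nested maxima of three functions, which is verified case by case.

In this work we prove the theorem without that inequality. We rewrite the denominator as a sum of three integrals of the kind found in the numerator. After this, the only property of those integrals needed for the triangle inequality comes from $(s+t)^+\le s^++t^+$.

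Section~\ref{sec:motivation} explains the idea on sets and lists our contributions. Section~\ref{sec:framework} states the theorems, Section~\ref{sec:connections} relates them to the $L^1$ distance and the Steinhaus transform, and Section~\ref{sec:ontologies} treats ontologies. Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:conclusions} concludes. The Appendix opens with the proof of the main theorem, which depends on no other statement in this paper.

\section{Motivation and contributions}
\label{sec:motivation}

\subsection{A motivating example}
The Steinhaus transform of a metric $d$ with base point $o$ is
\begin{equation}
\frac{2d(x,y)}{d(o,x)+d(x,y)+d(y,o)},
\label{eq:steinhaus}
\end{equation}
and it is again a metric \cite{Deza}. Applied to the $L^1$ distance, it settles the case $p=1$. For $p>1$, however, transforming the numerator of $d_N^p$ gives the wrong function. On the sets $\{1\}$ and $\{2\}$, with $o=\emptyset$ and $p=2$, the transform equals $2\sqrt2-2$, whereas $d_N^2=1/\sqrt2$.

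The denominator of $d_N^p$ is nevertheless a perimeter, provided that the sides are measured in one direction only. For finite sets it is
\[
|A\cup B|=|\emptyset\setminus A|+|A\setminus B|+|B\setminus\emptyset|.
\]
The first term on the right is zero, but keeping it makes the identity extend to functions with negative values. This suggests normalizing the one-sided difference first and taking the $p$-norm last.

\subsection{Contributions}
The theorems below are due to Yang et al., who state the function case on the real line. Our contribution lies in the proofs.
\begin{quote}
($i$) We identify the normalizing factor as a directed perimeter (Eq.~\ref{eq:tour}). The usual proof for the Steinhaus transform then applies, since it does not need symmetry. This replaces Lemmas~9.2--9.4 of \cite{Yang} and the computation built on them.

\vspace{2mm}
\noindent ($ii$) We derive completeness from a direct comparison with the $L^1$ distance, in place of Lemma~9.5 of \cite{Yang}.

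\vspace{2mm}
\noindent ($iii$) We cover sets, vectors, functions and ontologies with one argument, for all $1\le p\le\infty$.
\end{quote}

\section{Theoretical Framework}
\label{sec:framework}

\subsection{Background}
A function $w:X\times X\to[0,\infty)$, symmetric or not, satisfies the \emph{triangle inequality} if $w(x,z)\le w(x,y)+w(y,z)$ for all $x,y,z\in X$. It is a \emph{metric} if it is also symmetric and vanishes exactly when its arguments coincide.

Throughout, $1\le p\le\infty$ and $0/0=0$. We write $\|(s,t)\|_p=(|s|^p+|t|^p)^{1/p}$, read as $\max(|s|,|t|)$ when $p=\infty$. This is a norm on $\R^2$ by Minkowski's inequality, and it is nondecreasing in each of $s,t\ge0$. Proofs are collected in the Appendix.

\subsection{Metrics on sets}
For finite subsets $A,B$ of a fixed universe, let
\[
d^p(A,B)=\big\|(|A\setminus B|,\,|B\setminus A|)\big\|_p,
\qquad
d_N^p(A,B)=\frac{d^p(A,B)}{|A\cup B|}.
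\]
\begin{thm}
\label{thm:sets}
On finite sets, $d^p$ and $d_N^p$ are metrics, and $d_N^p\le1$.
\end{thm}
Taking $p=1$ in $d_N^p$ gives the Jaccard distance.

\subsection{Metrics on vector spaces}
For $\mathbf x,\mathbf y\in\R^k$, let
\begin{align*}
d^p(\mathbf x,\mathbf y)&=\Big\|\Big(\sum_i(x_i-y_i)^+,\ \sum_i(y_i-x_i)^+\Big)\Big\|_p,\\
d_N^p(\mathbf x,\mathbf y)&=\frac{d^p(\mathbf x,\mathbf y)}{\sum_i\max(|x_i|,|y_i|,|x_i-y_i|)}.
\end{align*}
\begin{thm}
\label{thm:vectors}
On $\R^k$, $d^p$ and $d_N^p$ are metrics, and $d_N^p\le1$.
\end{thm}

\subsection{Metrics on integrable functions}
Let $\mu$ be any measure. Let $L(\mu)$ be the space of all real $\mu$-integrable functions, bounded or not, with functions identified when they agree almost everywhere. Write $\|f\|=\int|f|\,d\mu$. The setting of \cite{Yang} is Lebesgue measure on $\R$. For $f,g\in L(\mu)$, let
\begin{align*}
u(f,g)&=\int(f-g)^+\,d\mu, &
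M(f,g)&=\int\max(|f|,|g|,|f-g|)\,d\mu,\\
d^p(f,g)&=\big\|(u(f,g),\,u(g,f))\big\|_p, &
d_N^p(f,g)&=\frac{d^p(f,g)}{M(f,g)}.
\end{align*}
\begin{thm}[Main theorem]
\label{thm:main}
On $L(\mu)$, $d^p$ and $d_N^p$ are metrics, and $d_N^p\le1$.
\end{thm}
\begin{thm}
\label{thm:complete}
The space $L(\mu)$ is complete under each of $d^p$ and $d_N^p$.
\end{thm}
These two statements contain Theorems~3.5--3.7 of \cite{Yang}.

\subsubsection{Geometric interpretation of the proof}
Think of $u(f,g)$ as the cost of moving the graph of $f$ onto that of $g$, when descent is charged by area and ascent is free. Over a fixed point $x$, the round trip $0\to f(x)\to g(x)\to0$ descends once through the range between its highest and lowest stops. The length of this range is the integrand of $M(f,g)$. Thus $u(f,g)/M(f,g)$ is the share of the cost of the trip that is spent on its middle leg. The proof compares the three shares in the triangle inequality through the longer trip $0\to f\to g\to h\to0$, using the fact that skipping a stop never raises the cost.

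\section{Connections with other dissimilarity measures}
\label{sec:connections}

\subsection{Comparison with the $L^1$ distance}
Completeness follows from the next proposition. It says that $d^p$ is comparable to the $L^1$ error, and that small values of $d_N^p$ are comparable to the relative $L^1$ error.
\begin{prop}
\label{prop:compare}
For all $f,g\in L(\mu)$,
\begin{enumerate}
\item[(a)] $d^p(f,g)\le\|f-g\|\le2\,d^p(f,g)$;
\item[(b)] $\|f\|\,d_N^p(f,g)\le\|f-g\|$;
\item[(c)] $\|f-g\|\le4\|f\|\,d_N^p(f,g)$, provided that $d_N^p(f,g)\le\frac14$.
\end{enumerate}
\end{prop}

\subsection{Comparison with the Steinhaus transform}
Adding the costs of the round trip and of its reverse gives the familiar identity $2M(f,g)=\|f\|+\|f-g\|+\|g\|$. Hence $d_N^1$ is the transform in Eq.~\ref{eq:steinhaus} of the $L^1$ distance. To reach every $p$, we keep the two directions apart until the last step.

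\section{Application to ontologies}
\label{sec:ontologies}

In the model of \cite{Clark,Yang}, an ontology is a finite directed acyclic graph, and an annotation is a random set of its vertices. The vertices are examined in topological order. If all parents of $v$ have been included, then $v$ is included with probability $\pi_v$, and otherwise it is left out. Let $X$ be the set of annotations that occur with positive probability. Give each vertex the weight $ia(v)=-\log\pi_v$, write $ia(S)=\sum_{v\in S}ia(v)$, and for $F,G\in X$ let
\[
d^p(F,G)=\big\|(ia(F\setminus G),\,ia(G\setminus F))\big\|_p,
\qquad
d_N^p(F,G)=\frac{d^p(F,G)}{ia(F\cup G)}.
\]
\begin{thm}
\label{thm:ontologies}
On $X$, $d^p$ and $d_N^p$ are metrics, and $d_N^p\le1$.
\end{thm}

\section{Related Work}
\label{sec:related}

\subsection{The original proof}
The only earlier proof of the main theorem for all $p$ that we know is that of Yang et al.~\cite{Yang}. It uses Minkowski's inequality to separate the two directions, and we keep this step. In particular, the statement of our one-sided inequality (Eq.~\ref{eq:key}) is implicit in their argument. To obtain it, they pass to the common denominator
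\[
\int\max(|f|,|g|,|h|,|f-g|,|g-h|,|f-h|)
\]
and subtract
\[
\int\big(\max(|g|,|f-g|,|g-h|)-\max(|f|,|h|,|f-h|)\big)^+
\]
from both numerator and denominator. Three lemmas support this step, the principal one proved by a nested case analysis. Our proof needs neither of these quantities and makes no pointwise comparison of maxima involving three functions.

\subsection{Jaccard distance and metric transforms}
The case $p=1$ goes back to Marczewski and Steinhaus \cite{MS}. Short proofs for the Jaccard distance were given by Gilbert \cite{Gilbert} and Kosub \cite{Kosub}, and extended to lattices by B\u{a}dic\u{a} and B\u{a}dic\u{a} \cite{Badica}.

The device in Eq.~\ref{eq:key}, which first enlarges $t$ in $t/(c+t)$ and then splits the fraction, is not ours. It is the standard argument for the Steinhaus transform of a symmetric distance; see \cite[Appendix~G.2]{Sunkara} for a recent use. Kjos-Hanssen \cite[Lemma~5]{KH}, who attributes the device to Sra \cite{Sra}, uses it to show that $d/(a+d)$ is a metric whenever $d$ is a metric and $a\ge0$ is symmetric with $a(x,z)\le a(x,y)+d(y,z)$. He deduces that $d^p(A,B)/(|A\cap B|+d^p(A,B))$ is a metric on finite sets; for $p>1$ it differs from $d_N^p$. Applying his criterion to $d_N^p$ would require a further estimate for $a=M-d^p$. We avoid such an estimate by applying the device to the asymmetric function $u$, before $p$ enters. Functions like $u$ are called quasi-metrics, and building metrics by combining their two directions is classical; see \cite{Stojmirovic}.

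\section{Conclusions}
\label{sec:conclusions}

The distances $d_N^p$ are metrics because their common denominator is the length of a directed triangle through the origin. The triangle inequality therefore holds in each direction separately, for a reason that does not depend on $p$, on the measure, or on the signs of the functions.

\newpage
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $u(f,g)+u(g,f)=\|f-g\|\le M(f,g)<\infty$, both distances vanish exactly when $f=g$, and $d_N^p\le1$. Both are symmetric, so only the triangle inequality remains.

\smallskip
\emph{The denominator.} If $r\ge s\ge t$ are real numbers with sum zero, then $r\ge0\ge t$ and
\[
\max(|r|,|s|,|t|)=\max(r,-t)=\max(r,r+s)=r^++s^++t^+.
\]
At each point the numbers $-f$, $f-g$, $g$ have sum zero, so integration gives
\begin{equation}
M(f,g)=u(0,f)+u(f,g)+u(g,0).
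\label{eq:tour}
\end{equation}

\smallskip
\emph{One direction.} The function $u$ satisfies the triangle inequality, because $(f-h)^+\le(f-g)^++(g-h)^+$. So does $u/M$:
\begin{equation}
\frac{u(f,h)}{M(f,h)}
\le\frac{u(f,g)+u(g,h)}{u(0,f)+u(f,g)+u(g,h)+u(h,0)}
\le\frac{u(f,g)}{M(f,g)}+\frac{u(g,h)}{M(g,h)}.
\label{eq:key}
\end{equation}
Indeed, by Eq.~\ref{eq:tour} the left side is $t/(c+t)$ with $t=u(f,h)$ and $c=u(0,f)+u(h,0)$. This expression is nondecreasing in $t\ge0$, and raising $t$ to $u(f,g)+u(g,h)$ gives the first inequality. For the second, Eq.~\ref{eq:tour} shows that the middle denominator is at least $M(f,g)$, as $u(g,h)+u(h,0)\ge u(g,0)$, and at least $M(g,h)$, as $u(0,f)+u(f,g)\ge u(0,g)$. A denominator can vanish only together with its numerator, and both steps remain valid with $0/0=0$.

\smallskip
\emph{Both directions.} Let $w=u$ or $w=u/M$. Apply the triangle inequality for $w$ to $(f,g,h)$ and to $(h,g,f)$, and then use Minkowski's inequality:
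\begin{align*}
\big\|(w(f,h),\,w(h,f))\big\|_p
&\le\big\|(w(f,g)+w(g,h),\ w(g,f)+w(h,g))\big\|_p\\
&\le\big\|(w(f,g),\,w(g,f))\big\|_p+\big\|(w(g,h),\,w(h,g))\big\|_p.
\end{align*}
For $w=u$ this is the triangle inequality for $d^p$. For $w=u/M$ it is the triangle inequality for $d_N^p$, since $M$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sets} and \ref{thm:vectors}]
Apply Theorem~\ref{thm:main} with counting measure, identifying a set with its indicator function and a vector with a function on $\{1,\dots,k\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ontologies}]
Apply Theorem~\ref{thm:main} to indicator functions, with $\mu(S)=ia(S)$. The indicator of $F\in X$ is integrable because $\pi_v>0$ for each $v\in F$. It remains to check that distinct $F,G\in X$ differ on a set of positive measure. Let $v$ be the first vertex in topological order at which they differ, say $v\in F\setminus G$. All parents of $v$ lie in $F$, and hence in $G$. Since $G$ omits $v$ and has positive probability, $\pi_v<1$, so $ia(v)>0$.
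\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Part (a) is the inequality $\|(s,t)\|_p\le s+t\le2\|(s,t)\|_p$ for $s=u(f,g)$ and $t=u(g,f)$. Put $\delta=d_N^p(f,g)$, so that $d^p(f,g)=\delta M(f,g)$. The definition of $M$ gives $\|f\|\le M(f,g)\le\|f\|+\|f-g\|$. Therefore (a) yields
\[
\delta\|f\|\le\|f-g\|\le2\delta\|f\|+2\delta\|f-g\|.
\]
The left inequality is (b), and the right one gives (c) when $2\delta\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
As in \cite{Yang}, we use the classical fact that $L(\mu)$ is complete in the norm $\|\cdot\|$ \cite[Theorem~3.11]{Rudin}. By Proposition~\ref{prop:compare}(a), it is complete under $d^p$.

Let $(f_n)$ be a Cauchy sequence for $d_N^p$. After discarding finitely many terms, we may assume that $d_N^p(f_m,f_n)\le\frac14$ for all $m,n$. By Proposition~\ref{prop:compare}(c),
\[
\|f_m-f_n\|\le4\|f_m\|\,d_N^p(f_m,f_n)\le\|f_m\|,
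\]
so $\|f_n\|\le2\|f_m\|$ for all $m,n$. If $f_1=0$, the sequence is constant. Otherwise every $\|f_n\|$ lies in $[a/2,2a]$, where $a=\|f_1\|>0$. Then $\|f_m-f_n\|\le8a\,d_N^p(f_m,f_n)$, so $(f_n)$ converges in norm to some $f\in L(\mu)$. Finally, Proposition~\ref{prop:compare}(b) gives $d_N^p(f_n,f)\le(2/a)\|f_n-f\|\to0$.
\end{proof}

\end{document}
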